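# Exploration as Discounting: The Intrinsic Horizon of Exploration-Conscious Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans for its own exploration noise solves a surrogate Markov Decision Process (MDP) with the original discount factor $\gamma$. We ask whether this surrogate is a more heavily discounted MDP written in other coordinates. We first determine, for every MDP, the infimum $\gamma^*$ of the discount factors of its linearly equivalent MDPs. It is given by a spectral formula that involves the entrywise minimum of the successor representations. We then show that exploration forces $1/(1-\gamma^*)\le\kappa^n$ on $n$ states, regardless of $\gamma$ and of the transition probabilities, where $\log\kappa$ is the projective diameter of the exploration mechanism. The base $\kappa$ is optimal for every mechanism. For $\epsilon$-greedy exploration with $k$ actions, $\kappa=(1+k(1-\epsilon)/\epsilon)^2$. Gaussian noise admits no bound independent of $\gamma$, even on two states, while clipped Gaussian noise does.

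## 1 Introduction

The horizon $1/(1-\gamma)$ appears in most guarantees for discounted MDPs, including those for value iteration, policy iteration (Ye, 2011; Scherrer, 2016) and recent exact solvers (Graur et al., 2026). A common way to simplify a problem is therefore to lower $\gamma$ and accept a bias (Petrik & Scherrer, 2009; Jiang et al., 2015).

Shani, Efroni & Mannor (2019) studied another source of bias. They fix an exploration mechanism, such as $\epsilon$-greedy or Gaussian noise, and look for the policy that is best when executed through it. They showed that this *exploration-conscious* criterion is a surrogate MDP. They presented it as an alternative to lowering the discount factor, and left open whether it is easier to solve than a general MDP.

We ask whether the two ideas are related exactly: **is an exploration-conscious problem equivalent to a problem with a smaller discount factor, and how small can that factor be?** Exploration does not end episodes, and it cannot speed up an environment that is slow under every action. Arguments based on lifetimes or mixing times therefore give no uniform answer. What exploration does limit is how much more often one policy can visit a state than another. We show that this is the relevant quantity.

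Our contributions are the following.

- We give a formula for the *intrinsic discount factor* of an arbitrary MDP, and an explicit change of coordinates that approaches it (Theorem 2). A variant covers every linear reformulation that preserves optimal policies (Theorem 3).
- We bound the intrinsic horizon of an exploration-conscious criterion by $\kappa^n$, where $\kappa$ depends only on the mechanism (Theorem 5).
- We prove that the worst case is $\kappa^{n-o(n)}$ for every mechanism with finite $\kappa$, and is infinite otherwise (Theorem 6). We compute $\kappa$ for both criteria of Shani et al. (Corollary 7).

## 2 Preliminaries

An MDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ with $|\mathcal S|=n$ and $\gamma\in[0,1)$. The action set $\mathcal A$ is a compact metric space, possibly finite, and $P,r$ are continuous in the action. We allow $\sum_tP(t\mid s,a)\le1$. Missing mass is termination, which is the same as a move to an extra absorbing state with zero reward. Policies are stationary and deterministic unless stated otherwise. Inequalities between vectors or matrices are entrywise.

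Define the row vector $B(s,a)=e_s^\top-\gamma P(\cdot\mid s,a)$, and let
$$B^\pi=I-\gamma P^\pi,\qquad G^\pi=(B^\pi)^{-1}.$$
The matrix $G^\pi$ is the successor representation (Dayan, 1993). Its entry $G^\pi(s,j)$ is the expected discounted number of visits to $j$ from $s$. The value of $\pi$ is $v^\pi=G^\pi r^\pi$, and the Bellman operators are $T^\pi v=r^\pi+\gamma P^\pi v$ and $Tv=\max_\pi T^\pi v$. Some policy is optimal at all states, even among history-dependent policies, and $\pi$ is optimal iff $Tv^\pi=v^\pi$ (Puterman, 1994).

We write $\rho$ for the spectral radius, and use two standard facts about a matrix $X\ge0$. Its diagonal entries are at most $\rho(X)$. If $Xz\le\lambda z$ or $z^\top X\le\lambda z^\top$ for a positive vector $z$, then $\rho(X)\le\lambda$.

An *exploration mechanism* $K$ assigns to each chosen action $a\in\mathcal A$ a distribution $K_a$ of the executed action $b$. We assume that $a\mapsto K_a$ is continuous in total variation, and write $K_af=\int f\,dK_a$. An *environment* specifies $P(\cdot\mid s,b)$ and a bounded $r(s,b)$, both measurable in $b$. Its surrogate MDP $\mathcal M_K$ has discount $\gamma$ and
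$$P_K(\cdot\mid s,a)=\int P(\cdot\mid s,b)\,K_a(db),\qquad r_K(s,a)=\int r(s,b)\,K_a(db).$$
The $\alpha$-optimal criterion of Shani et al. corresponds to $K_a=(1-\alpha)\delta_a+\alpha\pi_0$, and we denote its surrogate by $\mathcal M_\alpha$. Their $\sigma$-optimal criterion corresponds to $K_a=\mathcal N(a,\sigma^2I)$.

## 3 The intrinsic discount factor

In this section we define when two MDPs describe the same problem, and find the least discount factor among such descriptions.

**Definition 1.** Two MDPs $\mathcal M,\bar{\mathcal M}$ with the same states and actions are *equivalent* if, for an invertible matrix $W$ and a positive vector $c$,
$$\bar B(s,a)=c(s)B(s,a)W,\qquad \bar r(s,a)=c(s)r(s,a)\qquad\text{for all }s,a.\tag{1}$$
The *intrinsic discount factor* $\gamma^*(\mathcal M)$ is the infimum of the discount factors of MDPs equivalent to $\mathcal M$. The *intrinsic horizon* is $H^*(\mathcal M)=1/(1-\gamma^*(\mathcal M))$.

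With $C=\operatorname{diag}(c)$, equation (1) gives
$$\bar T^\pi x-x=C\,(T^\pi Wx-Wx).\tag{2}$$
Hence $v^\pi=W\bar v^\pi$, and the advantages at each state agree up to a positive factor. Equivalent MDPs have the same optimal policies and the same runs of policy iteration. Their transition kernels differ, but passing from one to the other introduces no bias. Note that $\gamma^*$ does not depend on the reward.

### 3.1 The avoidance matrix and a formula for $\gamma^*$

For each state $j$, let $\pi_j$ be an optimal policy for the reward $-\mathbf 1\{s=j\}$. This policy visits $j$ as little as possible from every starting state.

**Definition 2.** The *avoidance matrix* and the *avoidance gaps* are
$$\underline G(s,j)=\min_\pi G^\pi(s,j)=G^{\pi_j}(s,j),\qquad Q(j\mid s,a)=\mathbf 1\{s=j\}-B(s,a)\,\underline G\,e_j .$$
We write $Q^\pi(s,j)=Q(j\mid s,\pi(s))$.

Thus $Q(j\mid s,a)$ is the number of extra visits to $j$ caused by playing $a$ once at $s$, when the aim is to avoid $j$. After a rescaling, these gaps serve as the transitions of the equivalent MDP. The next lemma collects their properties (proof in Appendix A).

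**Lemma 1.** For every policy $\pi$:

1. $Q^\pi\ge0$, $\rho(Q^\pi)<1$, and $\underline G=G^\pi(I-Q^\pi)$. In particular, $\underline G$ is invertible.
2. $\dfrac1{1-\rho(Q^\pi)}\le\max_j\dfrac{\mathbf 1^\top G^\pi e_j}{\mathbf 1^\top\underline G\,e_j}$.
3. The vector $y=\underline G^{-1}\mathbf 1$ satisfies $0<y(j)\le1/\underline G(j,j)$ for all $j$, and $Q^\pi y\le\gamma y$.

The following theorem says that no change of coordinates does better than $\underline G$ (proof in Appendix B).

**Theorem 2.** For every MDP,
$$\gamma^*=\max_\pi\rho(Q^\pi),\qquad\text{equivalently}\qquad H^*=\max_\pi\rho\big(\underline G^{-1}G^\pi\big).$$
For each $\lambda\in(\gamma^*,1)$ there is a positive vector $z$ such that $\mathcal M$ is equivalent to the MDP with discount $\lambda$ and
$$\bar P(j\mid s,a)=\frac{Q(j\mid s,a)\,z(j)}{\lambda\,z(s)},\qquad \bar r(s,a)=\frac{r(s,a)}{z(s)}.\tag{3}$$

For example, take two states and the actions *stay* and *switch*, where switching succeeds with probability $\delta>0$. Under $\alpha$-greedy exploration with uniform $\pi_0$, the policy $\pi_j$ switches at $j$ and stays at the other state $s$. This gives $\underline G(j,j)-\underline G(s,j)=1/(1-\gamma+\gamma\delta)$. Every row of every $Q^\pi$ then has the same sum, which is
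$$\gamma^*(\mathcal M_\alpha)=(1-\alpha)\,\frac{\gamma\delta}{1-\gamma+\gamma\delta}.$$
Without exploration, $\gamma^*\to1$ as $\gamma\to1$. With exploration, $\gamma^*\le1-\alpha$, although hitting and mixing times diverge as $\delta\to0$.

### 3.2 Reformulations that preserve only optimal policies

Definition 1 preserves greedy steps, and one may ask whether a weaker requirement gains more. Let $\mathcal A$ be finite with $|\mathcal A|\ge2$. Call $(\bar P,\bar\gamma)$ a *linear reformulation* of $(P,\gamma)$ if there is a linear bijection $\Psi$ of $\mathbb R^{\mathcal S\times\mathcal A}$ such that, for every $r$, the MDPs $(P,r,\gamma)$ and $(\bar P,\Psi r,\bar\gamma)$ have the same optimal policies. Let $\gamma^{\rm lin}$ be the infimum of such $\bar\gamma$, and let $H^{\rm lin}=1/(1-\gamma^{\rm lin})$.

The only further gain comes from removing self-loops (proof in Appendix C).

**Theorem 3.** Let $J(j\mid s,a)=Q(j\mid s,a)/(1-Q(s\mid s,a))$ for $j\ne s$, and let $J(s\mid s,a)=0$. Then $\gamma^{\rm lin}=\max_\pi\rho(J^\pi)$.

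## 4 The intrinsic horizon of exploration-conscious criteria

We now turn to surrogate MDPs. We begin with an elementary bound that holds for any exploration policy (proof in Appendix D).

**Proposition 4.** For every MDP, every randomized stationary policy $\pi_0$ and every $\alpha\in[0,1]$,
$$H^*(\mathcal M_\alpha)\le\alpha+(1-\alpha)H^*(\mathcal M).$$

This bound can still diverge as $\gamma\to1$. A single parameter of the mechanism decides whether the intrinsic horizon itself can.

**Definition 3.** The *cross-ratio* $\kappa=\kappa(K)\ge1$ is the least constant such that
$$K_a(E)\,K_{a'}(F)\le\kappa\,K_{a'}(E)\,K_a(F)\tag{4}$$
for all chosen actions $a,a'$ and all measurable sets $E,F$. If there is no such constant, $\kappa=\infty$.

The number $\log\kappa$ is the projective diameter of Birkhoff (1957).

### 4.1 A bound that is independent of the discount factor

**Theorem 5.** Let $\kappa<\infty$. For every environment with $n$ states and every $\gamma\in[0,1)$,
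$$H^*(\mathcal M_K)\le\kappa^n .$$
If the mechanism depends on the state, the bound is $\prod_s\kappa(s)$. For a single mechanism and a finite action set with $|\mathcal A|\ge2$, also $H^*(\mathcal M_K)/\kappa\le H^{\rm lin}(\mathcal M_K)\le H^*(\mathcal M_K)$.

The proof is in Appendix E. By Theorem 2, the exploration-conscious problem is equivalent to an ordinary MDP with any discount in $(1-\kappa^{-n},1)$, however close $\gamma$ is to one. The environment may have several recurrent classes and arbitrarily small transition probabilities.

### 4.2 The exact growth rate

Let $H_n(K)$ be the supremum of $H^*(\mathcal M_K)$ over all $\gamma<1$ and all $n$-state environments without termination.

**Theorem 6.** If $\kappa<\infty$, then
$$\lim_{n\to\infty}H_n(K)^{1/n}=\kappa .$$
For a finite action set with $|\mathcal A|\ge2$, the same limit holds with $H^{\rm lin}$ in place of $H^*$. If $\kappa=\infty$, then $H_n(K)=\infty$ for every $n\ge2$.

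A long lifetime is not enough for the lower bound, since an uncontrolled chain has $Q=0$ and $H^*=1$. Our construction, given in Appendix F, combines two properties. Almost all states act in series to control the probability of escaping from a hub. Yet each of these states can be bypassed with high probability, using shortcuts that are too rare to spoil that control.

For the standard mechanisms we obtain the following (proof in Appendix G).

**Corollary 7.** Let $\alpha\in(0,1)$ and $\sigma>0$.

1. For $\alpha$-greedy exploration with uniform $\pi_0$ on $k\ge2$ actions,
$$H_n=\Big(1+\frac{k(1-\alpha)}{\alpha}\Big)^{2n-o(n)}.$$
For any $\pi_0$ of full support, $\kappa=\max_{a\ne a'}R_aR_{a'}$, where $R_a=1+\frac{1-\alpha}{\alpha\pi_0(a)}$. If $\pi_0$ omits an action, then $H_2=\infty$.
2. For Gaussian noise with at least two available means, $H_2=\infty$.
3. If the means range over $[-1,1]^d$ and the Gaussian action is clipped to this box, then $H_n=(2\Phi(-2/\sigma))^{-2d(n-o(n))}$, where $\Phi$ is the standard normal distribution function.

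The two criteria of Shani et al. thus behave differently. An environment can react to the far tails of Gaussian noise, where the choice of mean has unbounded relative influence. Clipping, which they use to handle bounded action sets, removes this possibility.

## 5 Algorithms

The matrix $\underline G$ is obtained by solving $n$ MDPs, and it can be reused for every reward. For finite $\mathcal A$, the equivalent MDP (3) then comes from one linear program. Policy iteration benefits from a small $\gamma^*$ without computing either object (proof in Appendix H).

**Proposition 8.**

1. For every reward and every $v_0$, the iteration $v_{t+1}=v_t+\underline G\,(Tv_t-v_t)$ satisfies $\limsup_t\|v_t-v^*\|^{1/t}\le\gamma^*$. Equality holds for some reward and some $v_0$.
2. For $\lambda>0$, we have $\gamma^*<\lambda$ iff some $z\ge0$ satisfies $1+\lambda^{-1}Q(\cdot\mid s,a)z\le z(s)$ for all $s,a$.
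3. With $m<\infty$ state-action pairs, Howard's policy iteration on the original MDP stops after $O(mH^*\log(2H^*))$ iterations.

On $\mathcal M_K$, the iteration in part 1 converges at rate at most $1-\kappa^{-n}$ for every $\gamma$.

## 6 Relation to existing work

Transformations that lower the discount factor are classical (Veinott, 1969; Porteus, 1975). The change of variables in (1) is the one behind hidden K-matrices (Pang, 1979). Klaus (2014) identifies discounted MDPs with the corresponding complementarity problems. He states the goal of finding an MDP with the same optimal policies and as small a discount as possible, and gives a transformation that lowers it. Theorems 2 and 3 determine the optimum among linear transformations on the same states and actions. To our knowledge, the formulas and the role of $\underline G$ are new.

Akian & Gaubert (2013) use diagonal scalings to replace the discount by $\max_\pi\rho(\gamma P^\pi)$. They also reduce mean-payoff problems with a renewal state to discounted ones, with a horizon equal to the largest expected time to reach that state. We use their scaling as the last step of Theorem 2. Mustafin et al. (2025) define an effective discount factor through rank-one transformations, which are instances of (1) with $c=\mathbf 1$. These require a state that is reached in one step from all the others, and the gain is limited by the probability of that step. Theorem 5 requires no such state and does not involve transition probabilities.

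The surrogate MDPs are due to Shani et al. (2019). Arumugam et al. (2018) use $\epsilon$-greedy planning as a regularizer, in analogy with a lowered discount, whereas we study exact equivalence. The matrix splitting in Proposition 4 is standard, and the resulting coefficient has the same form as the one for multiple-step greedy policies (Efroni et al., 2018). The comparison of visit counts in Appendix E is in the spirit of the entrywise perturbation bounds of O'Cinneide (1993) and Solan (2003).

## 7 Summary

We found the least discount factor with which an MDP can be linearly rewritten, and used it to compare exploration with discounting. A mechanism bounds the intrinsic horizon uniformly in $\gamma$ exactly when its projective diameter is finite. In that case, the diameter is the exponential growth rate of the worst-case horizon in the number of states.

The bound $\kappa^n$ is very large for the small exploration rates used in practice, and Theorem 6 shows that this is unavoidable in the worst case. That theorem concerns reformulations on the same states and actions. It is not a running-time lower bound for arbitrary algorithms. We do not know how much can be gained by adding polynomially many states.

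## References

- Akian, M. and Gaubert, S. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.
- Arumugam, D. et al. Mitigating planner overfitting in model-based reinforcement learning. arXiv:1812.01129, 2018.
- Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.
- Dayan, P. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 1993.
- Efroni, Y., Dalal, G., Scherrer, B. and Mannor, S. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.
- Graur, A., Sidford, A. and Tu, T.-W. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.
- Jiang, N., Kulesza, A., Singh, S. and Lewis, R. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.
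- Klaus, L. A strongly polynomial reduction for linear programs over grids. arXiv:1405.1827, 2014.
- Mustafin, A., Pakharev, A., Olshevsky, A. and Paschalidis, I. Geometric re-analysis of classical MDP solving algorithms. arXiv:2503.04203, 2025.
- O'Cinneide, C. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- Pang, J.-S. Hidden Z-matrices with positive principal minors. *Linear Algebra Appl.*, 1979.
- Petrik, M. and Scherrer, B. Biasing approximate dynamic programming with a lower discount factor. *Advances in NIPS*, 2009.
- Porteus, E. Bounds and transformations for discounted finite Markov decision chains. *Operations Research*, 1975.
- Puterman, M. *Markov Decision Processes*. Wiley, 1994.
- Scherrer, B. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.*, 2016.
- Shani, L., Efroni, Y. and Mannor, S. Exploration conscious reinforcement learning revisited. *ICML*, 2019. arXiv:1812.05551.
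- Solan, E. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.
- Veinott, A. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.*, 1969.
- Ye, Y. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 2011.

## Appendix A: Proof of Lemma 1

The Bellman equation for avoiding $j$ is
$$\underline G(s,j)=\mathbf 1\{s=j\}+\gamma\min_aP(\cdot\mid s,a)\,\underline G\,e_j.\tag{5}$$
It shows that $\underline G\ge I$ and that $Q(j\mid s,a)\ge0$, with equality for $a=\pi_j(s)$. By definition $B^\pi\underline G=I-Q^\pi$, so $\underline G=G^\pi(I-Q^\pi)$.

The row vectors $u=\mathbf 1^\top G^\pi$ and $\underline u=\mathbf 1^\top\underline G$ are positive, and
$$uQ^\pi=u-\underline u\le\Big(1-\min_j\frac{\underline u(j)}{u(j)}\Big)u .$$
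This proves parts 1 and 2.

For part 3, note that $(I-Q^\pi)y=B^\pi\mathbf 1\ge(1-\gamma)\mathbf 1$. Since $(I-Q^\pi)^{-1}\ge I$, we get $y>0$. Row $j$ of $\underline Gy=\mathbf 1$ now gives $y(j)\le1/\underline G(j,j)\le1$. Hence $Q^\pi y\le y-(1-\gamma)\mathbf 1\le\gamma y$. ∎

## Appendix B: Proof of Theorem 2

The following scaling lemma is known for finite action sets (Veinott, 1969; Akian & Gaubert, 2013). We include a proof that covers compact ones.

**Lemma 9.** Let $X(\cdot\mid s,a)\ge0$ be row vectors that are continuous in $a$, and let $\lambda>\max_\pi\rho(X^\pi)$. Then some $z\ge\mathbf 1$ satisfies $1+\lambda^{-1}X(\cdot\mid s,a)z\le z(s)$ for all $s,a$.

*Proof.* The vector $z^\pi=(I-X^\pi/\lambda)^{-1}\mathbf 1\ge\mathbf 1$ is continuous in $\pi$. By compactness, some $\pi$ maximizes $\mathbf 1^\top z^\pi$. Set $z=z^\pi$. If the inequality failed at $(s,a)$, switching to $a$ at $s$ would give a policy $\pi'$ for which
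$$z^{\pi'}-z=(I-X^{\pi'}/\lambda)^{-1}\big(\mathbf 1+X^{\pi'}z/\lambda-z\big)$$
is nonnegative and nonzero. This contradicts the choice of $\pi$. ∎

We now prove the theorem. Let $\omega=\max_\pi\rho(Q^\pi)$. The maximum exists by continuity, and $\omega\le\gamma$ by Lemma 1.3.

*Upper bound.* For $\lambda\in(\omega,1)$, apply Lemma 9 to $Q$. The rows of $\bar P$ in (3) are nonnegative and sum to at most one. Equation (1) holds with $W=\underline G\operatorname{diag}(z)$ and $c(s)=1/z(s)$. Hence $\gamma^*\le\omega$.

*Lower bound.* Let $\bar{\mathcal M}$ satisfy (1), with discount $\bar\gamma$, avoidance matrix $\underline{\bar G}$ and gaps $\bar Q$. Then $\bar G^\pi=W^{-1}G^\pi C^{-1}$ for every $\pi$. Apply (2) to the reward $-\mathbf 1\{s=j\}$. It shows that $\pi_j$ is optimal in $\bar{\mathcal M}$ for the reward $-c(j)\mathbf 1\{s=j\}$. So the same policy $\pi_j$ attains column $j$ of both avoidance matrices, and
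$$\underline{\bar G}=W^{-1}\underline G\,C^{-1},\qquad I-\bar Q^\pi=\bar B^\pi\underline{\bar G}=C(I-Q^\pi)C^{-1}.$$
Lemma 1.3, applied to $\bar{\mathcal M}$, gives $\rho(Q^\pi)=\rho(\bar Q^\pi)\le\bar\gamma$. Hence $\omega\le\gamma^*$.

Finally, $\underline G^{-1}G^\pi=(I-Q^\pi)^{-1}$. Its spectral radius is $1/(1-\rho(Q^\pi))$, because $\rho(Q^\pi)$ is an eigenvalue of $Q^\pi$. ∎

## Appendix C: Proof of Theorem 3

*Step 1: the form of a reformulation.* We show that $(\bar P,\bar\gamma)$ is a linear reformulation iff
$$\bar B(s,a)=c(s,a)B(s,a)W\tag{6}$$
for an invertible $W$ and positive numbers $c(s,a)$. If (6) holds, then $\Psi=\operatorname{diag}(c)$ preserves the sign of every advantage, and hence the optimal policies.

Conversely, let $\Psi$ be given. Let $\mathcal L\subset\mathbb R^{\mathcal S\times\mathcal A}$ be the $n$-dimensional space of rewards of the form $B(s,a)v$, and define $\bar{\mathcal L}$ similarly. Every reward can be written as $r(s,a)=B(s,a)v^*-g(s,a)$ with $g\ge0$, and a policy is optimal iff $g$ vanishes on its actions. This has two consequences:

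- All policies are optimal iff $r\in\mathcal L$.
- The optimal policies are exactly those that do not use $(s,a)$ iff $r\in\mathcal L-\mathbb R_{>0}\,e_{s,a}$.

So $\Psi\mathcal L=\bar{\mathcal L}$, and $\Psi e_{s,a}\in c(s,a)e_{s,a}+\bar{\mathcal L}$ for some $c(s,a)>0$. The map $\Psi-\operatorname{diag}(c)$ therefore has range in $\bar{\mathcal L}$, which gives $\operatorname{diag}(c)\mathcal L\subset\bar{\mathcal L}$. The dimensions agree, so (6) follows.

*Step 2: lower bound.* Assume (6), fix $j$, and let $x=W^{-1}\underline Ge_j$. Then
$$\bar B(s,a)x=c(s,a)\big(\mathbf 1\{s=j\}-Q(j\mid s,a)\big).$$
In particular $\bar B^{\pi_j}x$ is a positive multiple of $e_j$, so $x(j)>0$. For $s\ne j$ the right side is nonpositive and vanishes at $\pi_j(s)$. Thus
$$x(s)=\bar\gamma\min_a\bar P(\cdot\mid s,a)x\qquad(s\ne j).$$
Given $x(j)$, this system has a unique solution by contraction, and the system is positively homogeneous. By (5), $\underline{\bar G}e_j$ also solves it. Hence $x=\beta_j\underline{\bar G}e_j$ with $\beta_j>0$, and
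$$I-\bar Q^\pi=\operatorname{diag}\big(c(s,\pi(s))\big)\,(I-Q^\pi)\operatorname{diag}(\beta)^{-1}.$$
Dividing each row by its diagonal entry gives $\bar J^\pi=\operatorname{diag}(\beta)J^\pi\operatorname{diag}(\beta)^{-1}$. Let $\bar y$ be the vector of Lemma 1.3 for $(\bar P,\bar\gamma)$. Then
$$(\bar J^\pi\bar y)(s)\le\frac{\bar\gamma-\bar Q^\pi(s,s)}{1-\bar Q^\pi(s,s)}\,\bar y(s)\le\bar\gamma\,\bar y(s).$$
So $\rho(J^\pi)\le\bar\gamma$ for every $\pi$.

*Step 3: upper bound.* For $\lambda\in(\max_\pi\rho(J^\pi),1)$, apply Lemma 9 to $J$. The kernel $\bar P(j\mid s,a)=J(j\mid s,a)z(j)/(\lambda z(s))$ is substochastic. With discount $\lambda$, it satisfies (6) for $W=\underline G\operatorname{diag}(z)$ and $c(s,a)=1/\big(z(s)(1-Q(s\mid s,a))\big)$. ∎

## Appendix D: Proof of Proposition 4

Let $\bar{\mathcal M}$ be equivalent to $\mathcal M$, with discount $\lambda$. Equation (1) is preserved under mixing the actions of a state, so $\mathcal M_\alpha$ is equivalent to $\bar{\mathcal M}_\alpha$. Let $W=(I-\alpha\lambda\bar P^{\pi_0})^{-1}\ge0$. The rows of $\bar{\mathcal M}_\alpha$ satisfy
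$$\bar B_\alpha(s,a)W=e_s^\top-(1-\alpha)\lambda\,\bar P(\cdot\mid s,a)W .$$
The subtracted row is nonnegative, with sum at most $(1-\alpha)\lambda/(1-\alpha\lambda)$. Equivalence is transitive, so
$$H^*(\mathcal M_\alpha)\le\frac{1-\alpha\lambda}{1-\lambda}=\alpha+\frac{1-\alpha}{1-\lambda}.$$
Now let $\lambda\downarrow\gamma^*(\mathcal M)$. ∎

## Appendix E: Proof of Theorem 5

**Lemma 10.** If the policies $\pi,\pi'$ of $\mathcal M_K$ differ at only one state, then $G^\pi\le\kappa G^{\pi'}$.

*Proof.* Let $s$ be that state, and fix $j$. Let $\tau\ge0$ be the hitting time of $s$, which is infinite if $s$ is never reached. From a starting state $t$, let $N(t)$ be the expected discounted number of visits to $j$ before $\tau$, and let $h(t)=\mathbb E_t\gamma^\tau$. Neither quantity depends on the action at $s$, and
$$G^\pi(t,j)=N(t)+h(t)\,G^\pi(s,j).\tag{7}$$
Conditioning on the first step from $s$ gives $G^\pi(s,j)=K_{\pi(s)}f\,/\,K_{\pi(s)}g$, where
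$$f(b)=\mathbf 1\{s=j\}+\gamma P(\cdot\mid s,b)N\ge0,\qquad g(b)=1-\gamma P(\cdot\mid s,b)h\ge1-\gamma .$$
The same formulas hold for $\pi'$. Integrating (4) over the level sets of $f$ and $g$ gives $K_af\,K_{a'}g\le\kappa\,K_{a'}f\,K_ag$. Hence $G^\pi(s,j)\le\kappa G^{\pi'}(s,j)$, and (7) extends this to every $t$. ∎

Changing $\pi$ into $\pi_j$ one state at a time gives $G^\pi e_j\le\kappa^n\underline Ge_j$. Lemma 1.2 and Theorem 2 then give $H^*\le\kappa^n$. The proof of Lemma 10 uses only the mechanism at $s$, which gives the state-dependent version.

For the last claim, $H^{\rm lin}\le H^*$ because (1) is a special case of (6). Given $(s,a)$, let $\pi'$ equal $\pi_s$ except that it plays $a$ at $s$. Then $B^{\pi'}\underline Ge_s=(1-Q(s\mid s,a))e_s$. By Lemma 10,
$$1-Q(s\mid s,a)=\frac{\underline G(s,s)}{G^{\pi'}(s,s)}\ge\frac1\kappa .$$
For $\lambda\in(\gamma^{\rm lin},1)$, Theorem 3 and Lemma 9 give $z>0$ with $J^\pi z\le\lambda z$ for all $\pi$. It follows that $(I-Q^\pi)z\ge(1-\lambda)z/\kappa$. So $H^*\le\kappa/(1-\lambda)$, and we let $\lambda\downarrow\gamma^{\rm lin}$. ∎

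## Appendix F: Proof of Theorem 6

### F.1 A lower bound on the intrinsic horizon

Fix a state $o$. Let $\chi(j)$ be the infimum, over policies, of the undiscounted probability of ever reaching $j$ from $o$.

**Lemma 11.** Let $\pi$ be a policy, and let $U$ be a set of states with $G^\pi(o,j)>0$ for $j\in U$. Then
$$1\le H^*\sum_{j\in U}\frac{\underline G(o,j)}{G^\pi(o,j)}+\sum_{j\notin U}\chi(j).$$

*Proof.* Let $y$ be as in Lemma 1.3, so that $1=\sum_j\underline G(o,j)y(j)$. We bound the terms of this sum in two ways.

First, one may follow any policy until $j$ is reached and follow $\pi_j$ afterwards. This shows $\underline G(o,j)\le\chi(j)\underline G(j,j)$, and so $\underline G(o,j)y(j)\le\chi(j)$.

Second, let $Z=(I-Q^\pi)^{-1}$. The matrix with entries $Q^\pi(s,t)y(t)/y(s)$ is substochastic. In the chain it defines, the expected number of visits to $j$ from $s$ is $Z(s,j)y(j)/y(s)$. This number is largest for $s=j$, so
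$$\frac{Z(s,j)y(j)}{y(s)}\le Z(j,j)=\sum_{t\ge0}(Q^\pi)^t(j,j)\le\sum_{t\ge0}\rho(Q^\pi)^t\le H^*.$$
Since $G^\pi=\underline GZ$, we obtain $G^\pi(o,j)y(j)\le H^*(\underline Gy)(o)=H^*$.

Use the second bound on $U$ and the first outside $U$. ∎

We also note that replacing termination by an absorbing state, or adding isolated absorbing states, leaves $H^*$ unchanged. Indeed, the entries of $Q^\pi$ between the old states stay the same, and the new rows are zero.

### F.2 The case $\kappa=\infty$

If $K_a(E)\le RK_{a'}(E)$ for all $a,a',E$, then $\kappa\le R^2$. So for every $R$ there are $a,a',E$ with $K_a(E)>RK_{a'}(E)$. Take two states, and let the state switch exactly when the executed action lies in $E$.

For the policy $\pi\equiv a$, we have $(1-\gamma)G^\pi(o,j)\to1/2$ as $\gamma\to1$. For the policy that plays $a$ at $j$ and $a'$ at the other state, the limit is $K_{a'}(E)/(K_a(E)+K_{a'}(E))\le1/(1+R)$. Lemma 11 with $U=\mathcal S$ gives $H_2(K)\ge(1+R)/4$. Since $R$ is arbitrary, $H_2(K)=\infty$. Adding isolated states covers every $n\ge2$.

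### F.3 The case $\kappa<\infty$

Theorem 5 gives the upper bound. The case $\kappa=1$ is then immediate, because $H^*\ge1$. So fix $1<\kappa'<\kappa$.

By Definition 3, there are actions $a^+,a^-$ and bounded functions $f,g$, bounded away from zero, with
$$\Lambda:=\frac{K_{a^+}f\;K_{a^-}g}{K_{a^-}f\;K_{a^+}g}>\kappa'.$$
To obtain them, add a small constant to the indicators of two sets that violate (4) for $\kappa'$. Multiplying $f$ and $g$ by positive constants does not change $\Lambda$. We may therefore assume $f+g\le1$ and $K_{a^+}f=K_{a^+}g=:\eta$.

**Valves.** A *valve* is a path of $\ell$ states, entered at its first state. Under the executed action $b$, the agent moves forward with probability $f(b)$, moves backward with probability $g(b)$, and otherwise stays. Moving backward from the first state leads to a hub $o$. Moving forward from the last state *passes* the valve.

A valve is *open* if the policy plays $a^+$ throughout it, and *closed* if it plays $a^-$. The ratio of backward to forward probabilities is $1$ in the first case and $\Lambda$ in the second. By the gambler's ruin formulas, an open valve is passed with probability $1/(\ell+1)$, and the expected time spent in it is $\ell/(2\eta)$. A closed valve is passed with probability
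$$\zeta=(1+\Lambda+\dots+\Lambda^\ell)^{-1}\le\Lambda^{-\ell}.$$

**The environment.** Fix an integer $p\ge3$, and set $N=p^2$ and $\theta=\zeta^{1-2/p}\ge\zeta$. Take $\ell$ large enough that $\theta\le1/2$. There are $p$ *selector* valves, indexed by the residues modulo $p$, and $N$ *main* valves $V_1,\dots,V_N$. Entering $V_{N+1}$ means termination. The valves are connected as follows.

- From $o$, the agent enters a uniformly random selector, regardless of its action.
- On passing selector $i$, it enters $V_m$ with probability $\theta^m$, for each $m\in\{1,\dots,N+1\}$ with $m\equiv i\pmod p$. With the remaining probability it returns to $o$.
- On passing $V_m$, it enters $V_{m+1}$.

An *excursion* runs from $o$ until the next return to $o$ or until termination. Under a fixed policy, excursions are almost surely finite and each starts afresh. Probabilities below refer to the undiscounted process. We write $\operatorname{poly}(\ell)$ for a polynomial that depends only on $p$ and $\eta$.

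**Every main valve can be avoided.** Fix $m\le N$. Open the selector with residue $m+1$ and close the other selectors. Close $V_1,\dots,V_{m-1}$ and open the remaining main valves.

To enter $V_m$, an excursion must jump to some $V_{m'}$ with $m'\le m$ and then pass $m-m'$ closed valves. There are two cases.

- If $m'\not\equiv m+1$, the selector is closed. This route has probability at most $\zeta\theta^{m'}\zeta^{m-m'}\le\zeta\theta^m$.
- If $m'\equiv m+1$, then $m-m'\ge p-1$. This route has probability at most
$$\theta^{m'}\zeta^{m-m'}\le\theta^m(\zeta/\theta)^{p-1}=\theta^m\zeta^{2(p-1)/p}\le\zeta\theta^m .$$

So an excursion enters $V_m$ with probability at most $N\zeta\theta^m$. On the other hand, it may jump to $V_{m+1}$ and pass all later valves. It therefore terminates without entering $V_m$ with probability at least $\theta^{m+1}/(p(\ell+1)^N)$.

The probability of ever entering $V_m$ is at most the ratio of these two bounds. Hence every state $j$ of a main valve satisfies
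$$\chi(j)\le pN(\ell+1)^N\zeta^{2/p}.$$
Let $U$ consist of $o$ and the selector states. There are $N\ell$ states outside $U$, and $\zeta\le\Lambda^{-\ell}$. Thus, for all large $\ell$,
$$\sum_{j\notin U}\chi(j)\le\tfrac12.\tag{8}$$

**Visits to $U$ depend strongly on the policy.** Let $j\in U$. If all valves are open, an excursion terminates through $V_1$ with probability at least $\theta/(p(\ell+1)^{N+1})$. It visits $j$ at most $\ell/(2\eta)$ times in expectation. So, for every $\gamma$,
$$\underline G(o,j)\le\operatorname{poly}(\ell)/\theta.\tag{9}$$

Now let $\pi$ close all valves. An excursion terminates with probability
$$\frac\zeta p\sum_{m=1}^{N+1}\theta^m\zeta^{N+1-m}\le\frac\zeta p\,(N+1)\,\theta^{N+1}.$$
It visits $j$ with probability at least $\zeta/p$, because passing a selector visits all its states. The undiscounted expected number of visits to $j$ is therefore at least $1/((N+1)\theta^{N+1})$. By monotone convergence, for $\gamma$ close enough to one and all $j\in U$,
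$$G^\pi(o,j)\ge\frac1{2(N+1)\theta^{N+1}}.\tag{10}$$

**Conclusion.** Substituting (8), (9) and (10) into Lemma 11 gives
$$H^*\ge\frac{\theta^{-N}}{\operatorname{poly}(\ell)}\ge\frac{\Lambda^{\ell(p^2-2p)}}{\operatorname{poly}(\ell)}.$$
With an absorbing state in place of termination, the environment has $2+(p^2+p)\ell$ states. Given a large $n$, take $\ell=\lfloor(n-2)/(p^2+p)\rfloor$ and add isolated states to reach $n$. Then
$$\liminf_{n\to\infty}H_n(K)^{1/n}\ge\Lambda^{(p-2)/(p+1)}\ge(\kappa')^{(p-2)/(p+1)}.$$
Let $p\to\infty$ and then $\kappa'\uparrow\kappa$. The claim for $H^{\rm lin}$ follows from the last part of Theorem 5. ∎

## Appendix G: Proof of Corollary 7

Suppose first that $K_a(E)>0=K_{a'}(E)$ for some $a,a',E$. Taking $F$ to be the whole space in (4) gives $\kappa=\infty$. Otherwise the measures $K_a$ are mutually absolutely continuous, and (4) gives
$$\kappa=\sup_{a,a'}\frac{\operatorname{ess\,sup}\,dK_a/dK_{a'}}{\operatorname{ess\,inf}\,dK_a/dK_{a'}}.$$

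1. If $\pi_0$ has full support and $a\ne a'$, the likelihood ratio equals $R_a$ at $a$, equals $1/R_{a'}$ at $a'$, and equals $1$ elsewhere. If $\pi_0(a)=0$, then $K_a(\{a\})>0=K_{a'}(\{a\})$.
2. The likelihood ratio of two Gaussians with equal covariance and distinct means is unbounded.
3. In one dimension with $a>a'$, the likelihood ratio is increasing, and it remains so after clipping. Its maximum is at the atom $1$, where it equals
$$\frac{\Phi((a-1)/\sigma)}{\Phi((a'-1)/\sigma)}\le\frac1{2\Phi(-2/\sigma)}.$$
By symmetry, its minimum is at least $2\Phi(-2/\sigma)$. Both bounds are attained for $a=1$ and $a'=-1$. Likelihood ratios multiply over coordinates, so $\kappa=(2\Phi(-2/\sigma))^{-2d}$.

Theorem 6 now gives each claim. ∎

## Appendix H: Proof of Proposition 8

1. Write $v_t=\underline Gx_t$. Since $B^\pi\underline G=I-Q^\pi$, the iteration becomes $x_{t+1}=\max_\pi(r^\pi+Q^\pi x_t)$, with fixed point $\underline G^{-1}v^*$. For $\lambda\in(\gamma^*,1)$ and $z$ from Lemma 9, this map is a $\lambda$-contraction in the norm $\max_s|x(s)|/z(s)$. This proves the bound. For $r=0$ and $x_0=\mathbf 1$, we have $v^*=0$ and $x_t\ge(Q^\pi)^t\mathbf 1$ for every $\pi$. Hence $\|x_t\|_\infty\ge(\gamma^*)^t$, which gives equality.

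2. One direction is Lemma 9. Conversely, a feasible $z$ satisfies $z\ge\mathbf 1$ and $Q^\pi z\le\lambda(z-\mathbf 1)\le\lambda(1-1/\|z\|_\infty)z$ for every $\pi$. Hence $\gamma^*<\lambda$.

3. On an MDP with discount $\lambda$, Howard's policy iteration makes at most $(m-n)(1+\lfloor\log(1-\lambda)/\log\lambda\rfloor)$ improvement steps (Akian & Gaubert, 2013, Theorem 5). Apply this to the MDP (3) with $1-\lambda=1/(2H^*)$. By (2), its runs are those of the original MDP. ∎
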